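# Trading Experts for Depth: Expressivity and Best Risks of Unrolled Fields of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what gradient descent on a field of $k$ experts can express when it is unrolled for $N$ steps. The linear forward operator $A$ and the data distribution are arbitrary, and every step uses the same filters and potentials. Beyond an explicit depth, the estimators are, up to closure, the maps that are arbitrary on a Krylov space of $A^\top A$ and agree with the Landweber iteration on its complement. This gives an exact formula for the best risk.

For injective $A$ and white Gaussian noise, $k$ convex experts can approach the Bayes risk of every prior on $\mathbb R^n$ if and only if no singular value of $A$ has multiplicity above $k$. The least depth is then $2\lceil n/k\rceil+1$ or $2\lceil n/k\rceil+2$. For generic $A$, one convex function of one filter response therefore suffices, and the least depth is exactly $2n+1$. Bilevel learning fails for every $k<n$. We also characterize the estimators of models with shared potentials, including convolutional ones. Finally, we show that trading many experts for depth requires very large intermediate iterates.

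## 1 Introduction

Variational methods recover a signal $y\in\mathbb R^n$ from a noisy observation $x\approx Ay$ by minimizing the sum of a data term and a regularizer. A standard learnable regularizer is the *field of experts* [17], which leads to

$$
\hat y\in\operatorname*{argmin}_z\ \tfrac12\|Az-x\|^2+\sum_{a=1}^k\rho_a(\langle r_a,z\rangle). \tag{1}
$$

Each expert consists of a filter $r_a\in\mathbb R^n$ and a potential $\rho_a:\mathbb R\to\mathbb R$. Bilevel learning chooses the experts to minimize the risk of $\hat y$.

### 1.1 Algorithm unrolling

Unrolling minimizes instead the risk of the $N$-th iterate of a solver for (1). An unrolled model thus has two resources, the width $k$ and the depth $N$. We ask whether, and at what rate, one can replace the other.

#### 1.1.1 Applications to variational models

Unrolled gradient steps with learned scalar potentials underlie trainable reaction diffusion [8]. Their parameters may change from step to step. They are kept fixed in the early stopped flows of [9] and in the training of convex ridge regularizers [10]. We also keep them fixed, so that the network comes from a single energy.

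#### 1.1.2 Comparison with bilevel learning

Our starting point is the work of Brauer, Breustedt, de Wolff and Lorenz [7]. For $A=I$ and quadratic potentials, they describe all bilevel and unrolling estimators and compute the best risks for two data models. In both approaches $k$ filters act on only $k$ directions, and depth has little influence once the stepsize is learned. They leave general operators and fields of experts open. We treat these two problems together. Optimal quadratic regularizers for general operators are studied in [2, 4], for exact minimizers only.

#### 1.1.3 Comparison with neural networks

Narrow deep networks are universal [15, 16], but these results choose new weights in every layer. In our setting the directions $r_a$ never change, and the linear part of the dynamics is dictated by $A$. We borrow from [16] the idea of encoding a quantized input in one number and decoding it later. For shared potentials we adapt the colour refinement argument for graph networks [19], with the random input serving as node identifiers as in [1].

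#### 1.1.4 Theoretical background

Guarantees for unrolled networks are known for message passing with product priors and random designs [13], and for proximal gradient networks [3]. A linear unrolled graph denoiser is analyzed in [12]. We know of no earlier characterization for nonlinear fields of experts of a given width.

Several of our tools have classical counterparts. Krylov spaces describe low-rank updates of matrix polynomials [5], which is the case of quadratic potentials. Our multiplicity condition is the Hautus test for controllability [11], and communication through the state is familiar from decentralized control [14]. Periodic orbits of linear systems with monotone feedback are constructed in [18]. We need such orbits to pass through the origin and to have a prescribed length.

### 1.2 Contribution

- **Expressivity and best risks.** For every $A$ and $k$, we describe the unrolling estimators beyond an explicit depth and compute the best risk for every data distribution (Theorems 3.2 and 4.2). Requiring convex potentials does not change this risk.
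- **The exchange rate.** We find the least width that allows Bayes optimality. We find the least depth up to one iteration, and exactly for $k=1$ (Theorem 4.3). The law is $kN\approx 2n$.
- **Shared potentials.** For a fixed connected filter bank and nondegenerate data, sharing potentials imposes only equivariance (Theorem 3.3). For periodic deconvolution of stationary images, two fixed convolution filters with convex potentials suffice (Theorem 3.4 and Corollary 4.4).
- **The price.** If the iterates are polynomially bounded, depth increases the effective width by at most a polylogarithmic factor (Theorem 3.5).

### 1.3 Organization

Section 2 introduces the model. Section 3 describes the estimators and Section 4 their best risks. Section 5 discusses examples and limitations, and Section 6 concludes. The longer proofs are in the appendices.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $P_V$ for the orthogonal projection onto a subspace $V$, and $P_V^\perp=I-P_V$. The matrix $R\in\mathbb R^{k\times n}$ has rows $r_a^\top$. We put $B=A^\top A$, denote its eigenspaces by $\operatorname{Eig}(B,\lambda)$, and define

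$$
\mu(A)=\max_\lambda\ \dim\operatorname{Eig}(B,\lambda),\qquad n_k=\sum_\lambda\min\{k,\dim\operatorname{Eig}(B,\lambda)\}.
$$

## 2 Model

### 2.1 The data model

The matrix $A\neq0$ is fixed, and $(x,y)$ is any random pair with finite second moments. We put $u=A^\top x$.

We speak of the *Gaussian noise model* if $x=Ay+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $y$ and $\sigma>0$. The prior of $y$ remains arbitrary.

### 2.2 Lower-level problem

We apply gradient descent to (1) with $C^1$ potentials and $z^0=0$. **Throughout, the stepsize satisfies $0<\omega<\|A\|^{-2}$.** Thus $M=I-\omega B$ satisfies $0\prec M\preceq I$. As in [7], the curvature of the regularizer is not constrained. The iteration is

$$
z^{j+1}=Mz^j+\omega u-R^\top v_j,\qquad v_{j,a}=\omega\rho_a'(\langle r_a,z^j\rangle). \tag{2}
$$

The *unrolling estimator* is $T(u)=z^N$.

We regard the vectors $v_j\in\mathbb R^k$ as controls. For any control sequence $v=(v_0,v_1,\dots)$, define its *states* and *responses* by

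$$
\xi_j[v]=-\sum_{i=0}^{j-1}M^{j-1-i}R^\top v_i,\qquad s_j[v]=R\,\xi_j[v].
$$

We call $v$ *closed* if $\xi_N[v]=0$. With the Landweber matrices $L_j=\omega\sum_{i<j}M^i$, iteration (2) gives

$$
z^j=L_ju+\xi_j[v]. \tag{3}
$$

The Krylov spaces of the filters are

$$
\mathcal K_j=\operatorname{span}\{B^pr_a:\ 0\le p<j,\ 1\le a\le k\},\qquad \mathcal K=\bigcup_j\mathcal K_j.
$$

A subspace is *$k$-admissible* if it is invariant under $B$ and meets each eigenspace in dimension at most $k$. The largest dimension of such a subspace is $n_k$.

**Lemma 2.1.**

1. *The tuple $(RL_1u,\dots,RL_ju)$ and the vector $P_{\mathcal K_j}u$ determine each other linearly.*
2. *By changing $v_{i-j},\dots,v_{i-1}$, one can add any vector of $\mathcal K_j$ to $\xi_i[v]$.*
3. *The space $\mathcal K$ is $k$-admissible.*

*Proof.* The matrices $M$ and $B$ generate the same Krylov spaces, and $L_{j+1}-L_j=\omega M^j$. This gives the first two claims. The spectral projections of $B$ are polynomials in $B$. Hence $\mathcal K$ is the direct sum of the projections of $\operatorname{ran}R^\top$ onto the eigenspaces. ∎

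### 2.3 Upper level problem

We minimize the true risk

$$
\mathcal E(T)=\tfrac12\mathbb E\|T(u)-y\|^2 .
$$

Its minimum over all measurable maps is $\mathcal E^*=\frac12\mathbb E\|y-\mathbb E[y\mid u]\|^2$. In the Gaussian noise model, the posterior is the prior reweighted by $\exp\big((\langle u,y\rangle-\frac12\|Ay\|^2)/\sigma^2\big)$. It depends on $x$ only through $u$, so $\mathcal E^*$ is the Bayes risk.

## 3 Expressivity

### 3.1 Expressivity of bilevel learning

**Proposition 3.1.** *For arbitrary potentials, every minimizer of (1) satisfies $B\hat y-u\in\operatorname{ran}R^\top$. If $A$ is injective, then $\hat y-B^{-1}u$ lies in the fixed subspace $B^{-1}\operatorname{ran}R^\top$, which has dimension at most $k$.*

*Proof.* The regularizer is constant on $\hat y+\ker R$. So the gradient of the data term at $\hat y$ is orthogonal to $\ker R$. ∎

### 3.2 Expressivity of unrolling

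For unrolling, the dimension $k$ is replaced by $n_k$. Given a $B$-invariant subspace $V$, consider the maps

$$
T(u)=L_NP_V^\perp u+f(P_Vu),\qquad f:V\to V\ \text{Borel}. \tag{4}
$$

**Theorem 3.2.**

1. *Every unrolling estimator with $k$ experts has the form (4) with the $k$-admissible space $V=\mathcal K$.*
2. *Let $V$ be $k$-admissible and let*
$$
N\ge2\lceil \dim V/k\rceil+2,\qquad\text{or}\qquad k=1\ \text{ and }\ N\ge 2\dim V+1 .
$$
*There are $k$ filters such that every square integrable map (4) is an $L^2$-limit of unrolling estimators with these filters and smooth convex potentials. The filters do not depend on $f$ or on the data distribution. For $k=1$, any filter with $\mathcal K=V$ can be used.*

The first part follows from (2): we have $P_{\mathcal K}^\perp z^j=L_jP_{\mathcal K}^\perp u$, and $P_{\mathcal K}z^j$ is the iteration run on $P_{\mathcal K}u$.

The second part is proved in Appendix B. The first half of the iterations reads $P_Vu$, about $k$ coordinates at a time, and the second half writes the output. The difficulty is that the same increasing functions $\rho_a'$ must do both, for all inputs and at all times. We overcome it with two closed control sequences, constructed in Appendix A. One separates different times and the other separates different inputs, and both do so in an order compatible with convexity.

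### 3.3 Shared potentials

In a convolutional model, all translates of a filter use one potential. To cover any such pattern, we fix $R$ and give each expert a *type* $\tau(a)$. Experts of the same type share their potential. Three quantities describe this filter bank.

- The number $\nu$ is the least $j$ with $\mathcal K_j=\mathcal K$.
- Join $a$ and $b$ by an edge of length $p+1$ if $p$ is the least exponent with $\langle r_a,B^pr_b\rangle\neq0$. The number $\Delta$ is the diameter of this graph. If $\Delta=\infty$, the iteration splits into separate iterations on orthogonal subspaces.
- The finite group $\Gamma$ consists of the orthogonal maps $U$ of $\mathcal K$ that commute with $B$ and satisfy $Ur_a=r_{\pi a}$ for some permutation $\pi$ that preserves types.

**Theorem 3.3.** *Assume that, almost surely, the numbers $\langle r_a,u\rangle$ are nonzero and are distinct within each type. Let $\Delta<\infty$ and $N\ge5\nu+\Delta$. As the shared potentials range over all smooth functions, the limits in probability of unrolling estimators are exactly the maps (4) with $V=\mathcal K$ and*

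$$
f(U\zeta)=Uf(\zeta)\qquad\text{for all }U\in\Gamma,\ \zeta\in\mathcal K .
$$

The assumption on $u$ holds if $x$ has a density and the vectors $Ar_a$ are nonzero and distinct within each type.

For a suitable bank and a learned stepsize, we also obtain convexity and $L^2$-convergence. Consider periodic $d\times d$ images, $d\ge2$, and the regularizer

$$
\sum_p\rho_1(z_p)+\sum_p\rho_2\big(z_p+2z_{p+(1,0)}+3z_{p+(0,1)}\big). \tag{5}
$$

**Theorem 3.4.** *Let $u$ have a density and let $N\ge d+7$. Every square integrable map $f(u)$ that commutes with translations is an $L^2$-limit of unrolling estimators for (5), with smooth convex $\rho_1,\rho_2$ and stepsizes tending to zero.*

Both proofs are in Appendix B.

### 3.4 Bounded iterates

The constructions above send the iterates far from the Landweber path. We measure this by

$$
K(u)=\max_{j\le N}\|z^j-L_ju\|.
$$

The next result rests on the small numerical rank of Krylov matrices (compare [6]).

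**Theorem 3.5.** *For every filter matrix $R$ and integer $q\ge1$, there is a subspace $W$ with $\dim W\le k(1+q\lceil\log_2N\rceil)$ such that, for all potentials and all $u$,*

$$
\operatorname{dist}(z^N-L_Nu,\,W)\le 2N\,3^{-q}K(u).
$$

*Proof.* Write $M=e^{-D}$ with $D\succeq0$. For $2^i\le p<2^{i+1}$, put $p_i=3\cdot2^{i-1}$, so that $|p-p_i|\le p_i/3$. For $t\ge0$,

$$
\Big|e^{-pt}-\sum_{l<q}\frac{(p_i-p)^l}{l!}\,t^le^{-p_it}\Big|\le\sum_{l\ge q}3^{-l}\frac{(p_it)^l}{l!}e^{-p_it}\le3^{-q}.
$$

Let $W$ be the sum of $\operatorname{ran}R^\top$ and the spaces $D^le^{-p_iD}\operatorname{ran}R^\top$ with $0\le l<q$ and $0\le i<\lceil\log_2N\rceil$. Then $\operatorname{dist}(M^pg,W)\le3^{-q}\|g\|$ for $g\in\operatorname{ran}R^\top$ and $0\le p<N$. Apply this to the $N$ terms of $\xi_N$, using $\|R^\top v_j\|=\|M\xi_j-\xi_{j+1}\|\le2K(u)$. ∎

## 4 Best risks and estimators

### 4.1 Risks of bilevel estimators

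**Corollary 4.1.** *In the Gaussian noise model, let $A$ be injective and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $B$. For every prior, every bilevel estimator with $k<n$ experts has risk at least*

$$
\frac{\sigma^2}{2}\sum_{i=1}^{n-k}\frac1{\lambda_i}.
$$

*Proof.* By Proposition 3.1, the error is $B^{-1}A^\top\varepsilon$ plus a vector in a fixed space $W$ of dimension at most $k$. So the risk is at least $\frac{\sigma^2}{2}\operatorname{trace}(P_W^\perp B^{-1})$. This trace is at least the sum of the $n-k$ smallest eigenvalues of $B^{-1}$. ∎

For $A=I$, this extends the bound $\sigma^2(n-k)/2$ of [7] to arbitrary potentials.

### 4.2 Best unrolling estimators and their risks

**Theorem 4.2.** *Let $N\ge2\lceil n_k/k\rceil+2$, or let $k=1$ and $N\ge2n_1+1$. For every data distribution, the infimum of the unrolling risk over all fields of $k$ experts is*

$$
\inf_{V\ k\text{-admissible}}\ \Big\{\tfrac12\mathbb E\big\|P_Vy-\mathbb E[P_Vy\mid P_Vu]\big\|^2+\tfrac12\mathbb E\big\|P_V^\perp(y-L_Nu)\big\|^2\Big\}. \tag{6}
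$$

*The infimum over fields with convex potentials is the same. If $k\ge\mu(A)$, it equals $\mathcal E^*$.*

*Proof.* The risk of (4) is the sum of its parts in $V$ and in $V^\perp$. The part in $V$ is minimized by $f(P_Vu)=\mathbb E[P_Vy\mid P_Vu]$. The two parts of Theorem 3.2 now give the lower and the upper bound. If $k\ge\mu(A)$, then $V=\mathbb R^n$ is admissible. ∎

### 4.3 The least width and depth

**Theorem 4.3.** *In the Gaussian noise model, let $A$ be injective and put $\nu=\lceil n/k\rceil$.*

1. *Let $k\ge\mu(A)$. If $N\ge2\nu+2$, or if $k=1$ and $N\ge2n+1$, then the infimum of the risk over fields of $k$ convex experts is the Bayes risk, for every prior.*
2. *There are a finitely supported prior and a constant $\gamma>0$, depending only on $A$ and $\sigma$, such that an unrolling estimator has $\mathcal E(T)\ge\mathcal E^*+\gamma$ in each of these cases:*
   - *$k<\mu(A)$;*
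   - *$N\le2\nu-1$;*
   - *$N=2\nu$ and the potentials are convex.*

*Proof.* The first part is contained in Theorem 4.2. For the second, we find a unit vector $e$ such that, for every $u$, the function

$$
t\longmapsto\big\langle e,(T-L_N)(u+te)\big\rangle=-\sum_{j<N}\big\langle RM^{N-1-j}e,\ v_j(u+te)\big\rangle \tag{7}
$$

is nonincreasing.

If $k<\mu(A)$, then $\mathcal K\neq\mathbb R^n$, and (7) vanishes for $e\perp\mathcal K$.

In the other cases we take $e\perp\mathcal K_{\nu-1}$, which is possible because $k(\nu-1)<n$. The terms with $j>N-\nu$ vanish. The controls $v_0,\dots,v_{\nu-1}$ do not depend on $t$, by (3) and induction, since $RL_je=0$ for $j<\nu$. So (7) is constant if $N\le2\nu-1$. If $N=2\nu$, only the term $j=\nu$ varies. With $\beta=RM^{\nu-1}e$ we have $RL_\nu e=\omega\beta$, so this term has the form

$$
-\omega\sum_a\beta_a\,\rho_a'(b_a+\omega\beta_at)
$$

with $b_a$ independent of $t$. It is nonincreasing for convex potentials.

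Now let $y$ be uniform on the $2n$ points $\pm\sqrt{3n}\,\sigma B^{-1/2}e_i$, where $(e_i)$ is the standard basis. Then $\|Ay\|$ is constant, so the posterior at $u=0$ equals the prior. The smooth map $f(u)=\mathbb E[y\mid u]$ has Jacobian $\operatorname{Cov}(y\mid u)/\sigma^2$, which is $3B^{-1}$ at $u=0$. Hence the Jacobian is $\succeq2B^{-1}$ on some ball $\|u\|\le2\varrho$.

We also have $L_N=B^{-1}(I-M^N)\preceq B^{-1}$. Therefore, for $u\perp e$ with $\|u\|\le\varrho$, the function

$$
g(t)=\langle e,(f-T)(u+te)\rangle
$$

satisfies $g(t)-g(-t)\ge2t/\|B\|$ for $0\le t\le\varrho$. It follows that $\int_{-\varrho}^{\varrho}g^2\,dt\ge\frac23\varrho^3\|B\|^{-2}$.

The density of the random vector $u$ is bounded below on the ball. By Fubini's theorem, $\mathcal E(T)-\mathcal E^*=\frac12\mathbb E\|f(u)-T(u)\|^2$ is at least a positive constant that depends only on $A$ and $\sigma$. ∎

This lower bound remains valid if the potentials change from step to step. So convexity and the use of a single energy together cost at most two iterations.

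**Corollary 4.4.** *In the Gaussian noise model, let $A$ be an injective convolution of periodic $d\times d$ images and let the prior be translation invariant. For $N\ge d+7$, the infimum of the unrolling risk for (5), over the stepsize and convex $\rho_1,\rho_2$, is the Bayes risk.*

*Proof.* The vector $u$ has a density and the posterior mean commutes with translations. Apply Theorem 3.4. ∎

## 5 Discussion

**Denoising and inpainting.** If $A=I$, then $n_k\le k$, and (6) holds for $N\ge4$. If $B$ is an orthogonal projection, then $n_k\le2k$, and (6) holds for $N\ge6$. In both cases $L_Nu=(1-(1-\omega)^N)u$, and this factor ranges over $(0,1)$ at every depth. With a learned stepsize, the best risk is therefore independent of $N$ beyond these thresholds. This extends an observation of [7] to nonlinear experts and arbitrary data. It also identifies the cause: these operators have at most two distinct singular values.

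**Numerical differentiation.** Let $A$ form the partial sums of a vector. Then $B^{-1}$ is tridiagonal with nonzero off-diagonal entries, so the first coordinate vector generates $\mathcal K=\mathbb R^n$. The regularizer $\rho(z_1)$, a convex function of a single entry, thus approaches the Bayes risk of every prior at depth $2n+1$. No single convex expert does so at a smaller depth.

**Learned diffusion.** For denoising periodic signals of length $n\ge3$ with $\sum_p\rho(z_{p+1}-z_p)$, the space $\mathcal K$ consists of the signals with mean zero. Here $\nu=1$ and $\Delta=\lfloor n/2\rfloor$. The group $\Gamma$ is generated by the shifts and the map $(z_p)\mapsto(-z_{-p})$. For data with a density, Theorem 3.3 says that $\lfloor n/2\rfloor+5$ steps approximate every map on $\mathcal K$ with these symmetries.

**The size of the gain.** In the Gaussian noise model, let $A$ be injective with simple singular values, and let $y$ be uniform on $\{\pm1\}^n$. As $\sigma\to0$, the Bayes risk is $O(e^{-c/\sigma^2})$, and one unrolled convex expert approaches it.

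The error of every linear estimator has second moment matrix $\succeq(I+B/\sigma^2)^{-1}\succeq\delta I$, where $\delta=\sigma^2/(\sigma^2+\|B\|)$. By the argument of Proposition 3.1, bilevel learning has risk at least $(n-k)\delta/2$. This remains true if any convex quadratic form is added to (1).

**The price of the gain.** In the same example, suppose that an unrolling estimator has risk at most $n\delta/16$. Projecting its error onto $W^\perp$ in Theorem 3.5 gives

$$
\|K\|_{L^2}\ge\frac{3^q}{2N}\sqrt{n\delta/8}\qquad\text{whenever}\qquad k(1+q\lceil\log_2N\rceil)\le n/2 .
$$

So the iterates must be exponentially large in $n/(k\log N)$.

For comparison, suppose that the potentials are convex with $\rho_a'(0)=0$, and that the energy has a $2/\omega$-Lipschitz gradient. The gradient step is then nonexpansive, so $K(u)\le2N\omega\|u\|$. Up to an error $\eta\,\omega\|u\|$, such a model corrects the Landweber iteration in only $O(k\log N\log(N/\eta))$ directions. The linear exchange of width for depth is therefore unavailable under the usual stepsize rule.

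Our positive results concern infima of the true risk. They do not imply that training finds the potentials we construct, or that these can be evaluated in low precision.

## 6 Conclusion and outlook

The value of depth for an unrolled field of experts is governed by the singular values of the forward operator. Exact minimization with $k$ experts modifies $k$ directions in total. Unrolling modifies up to $k$ directions in every eigenspace of $A^\top A$, and about $2n_k/k$ steps suffice to use them freely.

Several questions remain open. For $k>1$, our bounds on the least depth differ by one. We do not know for which fixed filter banks Theorem 3.3 holds with convex potentials. It would also be useful to find the corresponding law for primal-dual methods, whose dual variables provide additional memory.

## Appendix A. Clocks and pulses

A *clock* is a closed sequence $\kappa=(\kappa_0,\dots,\kappa_{N-1})$ such that

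$$
(\kappa_{i,a}-\kappa_{j,a})\,\big(s_{i,a}[\kappa]-s_{j,a}[\kappa]\big)>0\qquad\text{for all }a\text{ and }0\le i<j<N .
$$

A *pulse of order $\nu$* is a sequence $\psi=(\psi_0,\dots,\psi_\nu)$ with $\xi_{\nu+1}[\psi]=0$ such that, for all $a$,

$$
\psi_{0,a}>0,\qquad \psi_{j,a}\,s_{j,a}[\psi]>0\quad(1\le j\le\nu).
$$

**Lemma A.1.** *A single filter $r\neq0$ with $\dim\mathcal K\le\nu$ has a pulse of order $\nu$, and a clock for every $N\ge2\nu+1$.*

*Proof.* Write $r=\sum_ig_i$ with orthogonal vectors $g_i$ satisfying $Mg_i=m_ig_i$, where $m_i>0$. At most $\nu$ terms are needed. We add terms with $g_i=0$ and $m_i=1$ whenever convenient.

Let $F(t)=\sum_jF_jt^j$ be a polynomial divisible by every $1+m_it$, and put $v_j=(-1)^jF_j$. The recursion $\xi_{j+1}=M\xi_j-rv_j$ gives

$$
\sum_j(-1)^j\xi_j[v]\,t^j=\sum_i\frac{tF(t)}{1+m_it}\,g_i .
$$

Hence $\xi_j[v]=0$ for $j>\deg F$. Moreover $s_j[v]=(-1)^jS_j$, where the $S_j$ are the coefficients of

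$$
S(t)=\sum_i\|g_i\|^2\frac{tF(t)}{1+m_it}.
$$

*The pulse.* Take $F=\prod_{i=1}^\nu(1+m_it)$. Then $F_0,\dots,F_\nu$ and $S_1,\dots,S_\nu$ are positive, as required.

*A clock with ties.* Let $h=\lfloor(N-1)/2\rfloor\ge\nu$, and take

$$
F=\prod_{i=1}^h(1+m_it)(m_i+t),\qquad Y^{i}=\frac{tF}{(1+m_it)(m_i+t)} .
$$

The polynomials $F$ and $Y^i/t$ are palindromic and have only negative real roots. By Newton's inequalities, their coefficients are strictly log-concave. So $F_j$ and $Y^i_j$ are functions of $|j-h|$ that decrease strictly until they reach zero. They are positive exactly for $0\le j\le2h$ and $1\le j\le2h-1$, respectively. Furthermore,

$$
S_j=\sum_i\|g_i\|^2\big(m_iY^i_j+Y^i_{j-1}\big),
$$

so $S_0=0$ and $S_j>0$ for $1\le j\le2h$.

At even times we have $v_j>0$ and $s_j\ge0$, and at odd times $v_j<0$ and $s_j<0$. The clock inequality thus holds for times of opposite parity.

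Let $0\le j<j'\le2h$ have equal parity. Since $j+j'$ is even, there are two cases.

- If $j+j'\ge2h+2$, then $F_j>F_{j'}$, $Y^i_j>Y^i_{j'}$ and $Y^i_{j-1}\ge Y^i_{j'-1}$. Hence $S_j>S_{j'}$.
- If $j+j'\le2h$, then $Y^i_j\le Y^i_{j'}$ and $Y^i_{j-1}<Y^i_{j'-1}$. Hence $S_j<S_{j'}$. Also $F_j\le F_{j'}$, with equality only for $j+j'=2h$.

*Breaking the ties.* It remains to achieve $F_j<F_{j'}$ when $j<j'$ and $j+j'=2h$. We use a perturbation of size $\eta>0$, small enough to preserve all strict inequalities above.

If $N=2h+1$, replace $F$ by $F+\eta(1+m_1t)Y^1$. This preserves the degree and the divisibility. The difference at a tie becomes $\eta m_1(Y^1_{j'-1}-Y^1_{j-1})>0$.

If $N=2h+2$, replace $F$ by $(1+\eta t)F$. The difference at a tie becomes $\eta(F_{j'-1}-F_{j-1})>0$. The new odd index $2h+1$ has coefficients $\eta F_{2h}$ and $\eta S_{2h}$. Both are positive and smaller than those at all other odd indices, so the clock inequality holds for this index as well. ∎

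**Lemma A.2.** *Let $V$ be $k$-admissible with $k\le\dim V$. Put $\nu=\lceil\dim V/k\rceil$ and let $N\ge2\nu+1$. There are $k$ filters with $\mathcal K_\nu=\mathcal K=V$ and $\langle r_a,r_b\rangle>0$ for all $a,b$ that have a clock and a pulse of order $\nu$.*

*Proof.* Choose an orthonormal eigenbasis $(e_i)$ of $V$, sorted by eigenvalue, and put

$$
r_a=\sum_{i\equiv a\ (\mathrm{mod}\ k)}e_i+\eta\sum_ie_i .
$$

First let $\eta=0$. Each residue class has at most $\nu$ elements, and its eigenvalues are distinct by admissibility. By the Vandermonde determinant, the Krylov space of $r_a$ is spanned by its class, and $\mathcal K_\nu=V$. These Krylov spaces are mutually orthogonal, so each response depends only on the controls of its own expert. Lemma A.1, applied to each expert, gives a clock and a pulse.

For small $\eta>0$, the map from $\nu$ consecutive controls to the following state is still onto $V$, with a uniformly bounded right inverse. We can therefore restore the terminal conditions by changing the last $\nu$ controls of each sequence by $O(\eta)$. The strict inequalities persist, and now all $\langle r_a,r_b\rangle$ are positive. ∎

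## Appendix B. Further proofs

### B.1 From control tables to potentials

We call the numbers $\langle r_a,L_ju\rangle$, $0\le j<N$, the *readings* of $u$. A *grid* is a finite subset of $\mathbb R$ that almost surely contains no reading. Its complement consists of open intervals $I_1<I_2<\cdots$.

The *cell* of $u$ is the array $c(u)=(c_{j,a})$, where the *digit* $c_{j,a}$ is the index of the interval that contains $\langle r_a,L_ju\rangle$. We write $c_j$ for the digits at time $j$ and $c_{<j}$ for all earlier digits. Only cells of positive probability are considered.

The readings have at most countably many atoms. So there are grids whose mesh tends to zero and whose extent tends to the whole line. If $\mathcal K_\nu=\mathcal K$, then along such grids

$$
\mathbb E\big[g(P_{\mathcal K}u)\mid c_1,\dots,c_\nu\big]\longrightarrow g(P_{\mathcal K}u)\quad\text{in }L^2 \tag{8}
$$

for every square integrable $g$. For continuous $g$ with compact support, this follows from Lemma 2.1(1). The general case follows by density.

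A *table* on a set $\mathcal C$ of cells assigns a control sequence $v(c)$ to each $c\in\mathcal C$. A *slot* is a triple $\alpha=(j,a,c)$. We abbreviate $v_\alpha=v_{j,a}(c)$, $s_\alpha[v]=s_{j,a}[v(c)]$ and $c_\alpha=c_{j,a}$.

**Lemma B.1.** *Let $v$ be a table of closed sequences and $w$ any table. Assume that any two slots $\alpha,\beta$ that use the same potential satisfy one of the following:*

- *(i) $v_\alpha=v_\beta$ and $w_\alpha=w_\beta$;*
- *(ii) $s_\alpha[v]\neq s_\beta[v]$;*
- *(iii) $s_\alpha[v]=s_\beta[v]$, $s_\alpha[w]=s_\beta[w]$ and $c_\alpha\neq c_\beta$.*

*Then, on the event $c(u)\in\mathcal C$, the map $L_Nu+\xi_N[w(c(u))]$ is an $L^2$-limit of unrolling estimators with smooth potentials.*

*The potentials can be taken convex if, for pairs not covered by (i), the difference $v_\alpha-v_\beta$ has the strict sign of $s_\alpha[v]-s_\beta[v]$ in case (ii), and of $c_\alpha-c_\beta$ in case (iii).*

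*Proof.* Choose $\theta>0$ such that every nonzero difference $|s_\alpha[v]-s_\beta[v]|$ exceeds $3\theta$. For large $\Lambda$, choose compact intervals $I_q^\Lambda\subset I_q\cap[-\theta\Lambda,\theta\Lambda]$. Let $G$ be the event that all readings lie in their union. Since $\mathbb E\|u\|^2<\infty$ and no reading lies on the grid, we can arrange $\mathbb P(G^c)=o(\Lambda^{-2})$.

For each slot $\alpha=(j,a,c)$, prescribe

$$
\omega\rho_a'=\Lambda v_\alpha+w_\alpha\qquad\text{on the interval}\qquad \Lambda s_\alpha[v]+s_\alpha[w]+I^\Lambda_{c_\alpha}.
$$

For large $\Lambda$, two prescriptions for the same potential have equal values in case (i) and disjoint intervals in cases (ii) and (iii). So they extend to smooth functions of size $O(\Lambda)$. Under the sign conditions, the larger of two values always belongs to the interval further to the right. The extensions can then be taken nondecreasing.

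Suppose that $G$ occurs and $c=c(u)\in\mathcal C$. By (3) and induction on $j$, the iteration applies exactly the controls $\Lambda v(c)+w(c)$. Since $v(c)$ is closed, the output is $L_Nu+\xi_N[w(c)]$. Outside $G$ the error is $O(\Lambda)$, which contributes $o(1)$ to the mean squared error. ∎

### B.2 Proof of Theorem 3.2(2)

The case $V=\{0\}$ is trivial. Surplus experts can be given zero potentials, so we assume $k\le\dim V$. Put $\nu=\lceil\dim V/k\rceil$. Take the filters, the clock $\kappa$ and the pulse $\psi$ from Lemma A.2, or from Lemma A.1 if $k=1$.

By (8), it suffices to approximate $L_Nu+g(c_1,\dots,c_\nu)$ for a fixed grid and an arbitrary function $g$ with values in $V$. Put $J=N-\nu-1$. Then $J\ge\nu+1$, except that $J=\nu$ is allowed for $k=1$.

*Reading.* We construct a table $v^1$, starting with $v^1_0=0$. For $1\le j\le J$ we maintain the following property: the response $s_j[v^1(c)]$ depends only on $c_{<j}$, and its $k$ components induce the same strict total order on the possible values of $c_{<j}$. This holds for $j=1$, because $c_0$ has only one possible value.

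Suppose it holds for some $j<J$. Let $p_b(c)\in\mathbb N$ be the rank of the pair $(s_{j,b},c_{j,b})$ among its possible values, in lexicographic order. The tuple $(p_1,\dots,p_k)$ and the digits $c_{<j+1}$ determine each other. Put $v^1_{j,b}=\Theta^bp_b$. As $\Theta\to\infty$,

$$
s_{j+1,a}=-\sum_b\langle r_a,r_b\rangle\,\Theta^bp_b+O(1).
$$

All the inner products are positive. So for large $\Theta$, every component decreases strictly in the lexicographic order of $(p_k,\dots,p_1)$. This proves the property for $j+1$.

If $k>1$, let $\operatorname{rk}(c)$ be the rank of $c_{<J}$ in the common order at time $J$. If $k=1$, let it be the lexicographic rank of $(s_J,c_J)$. In both cases, $\operatorname{rk}(c)$ determines $c_1,\dots,c_\nu$ and all controls chosen so far.

*Writing.* Put $v^1_J=0$. By Lemma 2.1(2), we can choose the remaining $\nu$ controls, as functions of $\operatorname{rk}(c)$, so that $v^1(c)$ is closed. In the same way we choose a table $w$ that depends only on $\operatorname{rk}(c)$, vanishes at times $j\le J$, and has $\xi_N[w(c)]=g(c_1,\dots,c_\nu)$.

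*Ordering.* With $\psi_i=0$ for $i<0$, define the table of closed sequences

$$
v_j(c)=v^1_j(c)+\Theta_1\operatorname{rk}(c)\,\psi_{j-J}+\Theta_2\,\kappa_j .
$$

We check the convex version of Lemma B.1. First take two slots with the same $j$ and $a$. The clock cancels from all differences, and $w_j=s_j[w]=0$ for $j\le J$.

- For $j=0$, condition (i) holds.
- For $1\le j<J$, the control is a strictly increasing function of the pair $(s_{j,a},c_{j,a})$. So (i), (ii) or (iii) holds, with the required sign.
- For $j\ge J$ and equal ranks, (i) holds.
- For $j=J$ and different ranks, (ii) or (iii) holds by the definition of the rank. The sign is correct because $\psi_{0,a}>0$.
- For $j>J$ and different ranks, the pulse dominates when $\Theta_1$ is large. Its defining inequality gives (ii) with the required sign.

Fix such a $\Theta_1$. For two slots with the same $a$ and different times, the clock dominates when $\Theta_2$ is large. It gives (ii) with the required sign. Lemma B.1, applied to the set of all cells, completes the proof. ∎

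### B.3 Labels for shared potentials

We use the notation of Section 3.3 and put $H_p=RM^pR^\top$. The filters are nonzero and distinct within each type, so we may identify $U\in\Gamma$ with its permutation $\pi$. The group acts on cells by $(\pi c)_{j,\pi a}=c_{j,a}$. Write $\bar c=(c_1,\dots,c_\nu)$.

A cell is *good* if its digits $c_{1,a}$ are distinct within each type and differ from the index of the interval containing $0$. The group acts freely on the arrays $\bar c$ of good cells.

For $j\ge1$ we recursively define *labels* $\ell_j(a,c)$, and linear forms $\Sigma_j(a,c)$ in indeterminates $X_\ell$ indexed by the labels:

$$
\Sigma_j(a,c)=-\sum_{i=1}^{j-1}\sum_b(H_{j-1-i})_{ab}\,X_{\ell_i(b,c)},\qquad \ell_j(a,c)=\big(j,\ \tau(a),\ \Sigma_j(a,c),\ c_{j,a}\big).
$$

For $j>\nu$ the digit is omitted from the label. We also put $\Sigma_0=0$. Thus $\Sigma_j$ is the response when $v_0=0$ and each later slot applies the control $X_\ell$ of its label. The labels depend only on $\bar c$, and $\ell_j(\pi a,\pi c)=\ell_j(a,c)$ for $\pi\in\Gamma$.

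**Lemma B.2.** *Let $c$ and $c'$ be good cells.*

1. *For each $j\ge1$, the $k$ labels $\ell_j(a,c)$ are distinct. For $j\ge2$, the form $\Sigma_j(a,c)$ involves an indeterminate of time $j-1$.*
2. *If $J\ge2\nu+\Delta+1$ and $\ell_J(a,c)=\ell_J(a',c')$, then $a'=\pi a$ and $\bar c'=\pi\bar c$ for some $\pi\in\Gamma$.*

*Proof.* The labels at time $1$ are distinct because $c$ is good. Suppose that those at time $j-1$ are distinct. Their coefficients in $\Sigma_j(a,c)$ then form the vector $-Rr_a$. This vector is nonzero and determines $r_a$, since $r_a\in\operatorname{ran}R^\top$. This proves the first claim.

For the second, let $Q_j$ be the set of experts $b$ with $\ell_j(b,c)=\ell_j(\pi_jb,c')$ for some $\pi_jb$. By the first claim, $\pi_j$ is well defined and injective on $Q_j$. It preserves types. Let $b\in Q_j$ and $1\le i<j$. Comparing the coefficients of $X_{\ell_i(e,c)}$ gives

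$$
(H_{j-1-i})_{be}=\begin{cases}(H_{j-1-i})_{\pi_jb,\,\pi_ie},& e\in Q_i,\\ 0,& e\notin Q_i.\end{cases} \tag{9}
$$

Since $(H_0)_{bb}>0$, we have $Q_j\subset Q_{j-1}$. An edge of length $p+1$ between $b$ and $e$ has $(H_p)_{be}=(-\omega)^p\langle r_b,B^pr_e\rangle\neq0$, so it leads from $Q_j$ into $Q_{j-1-p}$. Starting from $a\in Q_J$, we conclude that $Q_i$ contains all experts for $1\le i\le2\nu+1$.

For $i\le2\nu$, equation (9) now gives $\langle r_{\pi_{i+1}b},r_{\pi_ib}\rangle=\|r_b\|^2$. Summing over $b$ yields $\sum_b\|r_{\pi_{i+1}b}-r_{\pi_ib}\|^2=0$. Hence $\pi_1=\dots=\pi_{2\nu+1}=:\pi$. By (9), this permutation preserves $H_0,\dots,H_{2\nu-1}$.

Consequently the assignment $M^pr_b\mapsto M^pr_{\pi b}$, $p<\nu$, preserves both $\langle\cdot,\cdot\rangle$ and $\langle\cdot,M\cdot\rangle$. It extends to an orthogonal map of $\mathcal K$ that commutes with $M$, so $\pi\in\Gamma$.

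The digits in the labels give $\bar c'=\pi\bar c$. Finally, $\ell_J(\pi a,c')=\ell_J(a,c)=\ell_J(a',c')$, so $a'=\pi a$. ∎

### B.4 Proof of Theorem 3.3

*Necessity.* On $\mathcal K$, iteration (2) commutes with $\Gamma$. So each estimator has the form (4) with a continuous equivariant $f$. Given a sequence that converges in probability, pass to an almost surely convergent subsequence. The set on which the corresponding maps $f$ converge is Borel and $\Gamma$-invariant. Their limit, extended by zero, is equivariant.

*Reduction.* For the converse, put $g=f-L_N$ on $\mathcal K$. We may assume that $u\in\mathcal K$. We may also average its law over $\Gamma$, because this preserves the hypothesis and the original law is at most $|\Gamma|$ times the average. By truncation and (8), we may then assume that $g$ is an equivariant function of $\bar c$. The probability of a good cell tends to one along the grids in (8). It therefore suffices to apply Lemma B.1 to the set $\mathcal C$ of good cells.

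*The tables.* Put $J=2\nu+\Delta+1$, so that $N\ge J+3\nu-1$. Let $\mathcal V$ be the linear space of tables $v$ on $\mathcal C$ with these properties:

- each $v(c)$ is closed and depends only on $\bar c$;
- $v_{j,\pi a}(\pi c)=v_{j,a}(c)$ for $\pi\in\Gamma$;
- $v_0=0$, and $v_{j,a}(c)=X_{\ell_j(a,c)}$ for $1\le j<J$, for some real numbers $X_\ell$.

Every choice of the numbers $X_\ell$ occurs. Indeed, we can close the sequence for one $\bar c$ in each orbit by Lemma 2.1(2), and extend by the free action. In the same way we obtain an equivariant table $w$ that depends only on $\bar c$, is supported on the last $\nu$ times, and has $\xi_N[w(c)]=g(\bar c)$.

Choose $v\in\mathcal V$ outside finitely many hyperplanes, so that (ii) holds whenever $s_\alpha-s_\beta$ is not identically zero on $\mathcal V$. It remains to consider slots $\alpha=(j,a,c)$ and $\beta=(j',b,c')$ of the same type, with $j\le j'$, for which $s_\alpha=s_\beta$ on all of $\mathcal V$.

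*The case $j'\le J$.* Here $\Sigma_j(a,c)=\Sigma_{j'}(b,c')$ and $s_\alpha[w]=s_\beta[w]=0$. By Lemma B.2(1), either $(j,j')=(0,1)$ or $j=j'$.

- If $(j,j')=(0,1)$, then (iii) holds because $c'$ is good.
- If $j=j'=0$, then (i) holds.
- If $1\le j=j'<J$, then either the labels agree and (i) holds, or the digits differ and (iii) holds.
- If $j=j'=J$, the labels agree. Then Lemma B.2(2) and equivariance give (i).

*The case $j'>J$.* Any closed sequence supported on times $\ge J$ can be placed on one $\bar c$, extended to its orbit, and set to zero on all other orbits. This gives an element of $\mathcal V$. For $0\neq r\in\operatorname{ran}R^\top$, Lemma 2.1(2) provides two kinds of such sequences.

- For $J<i\le N-\nu$, a *forward sequence* has $\xi_i=r$, and its states vanish outside $[i,i+\nu-1]$.
- For $J+\nu\le i<N$, a *backward sequence* has $\xi_i=M^{-1}r$, and its states vanish outside $[i-\nu+1,i]$.

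Both satisfy $\langle r,\xi_i\rangle>0$, and at least one exists for each $J<i<N$.

If $j\le J$, or if $\bar c$ and $\bar c'$ lie in different orbits, then a sequence on $\bar c'$ with $i=j'$ and $r=r_b$ separates $s_\alpha$ from $s_\beta$. So $j>J$, and by equivariance we may assume $\bar c=\bar c'$.

Suppose that $j<j'$. If $j'\le N-\nu$, the forward sequence with $(i,r)=(j',r_b)$ separates the slots. If $j\ge J+\nu$, the backward sequence with $(i,r)=(j,r_a)$ does. Otherwise $j'\ge j+\nu$, and the forward sequence with $(i,r)=(j,r_a)$ does.

Hence $j=j'$. If $a\neq b$, a sequence with $(i,r)=(j,r_a-r_b)$ separates the slots. So $a=b$, and (i) holds. Lemma B.1 now applies. ∎

### B.5 Proof of Theorem 3.4

We first build a table for the limiting system $M=I$, and then let $\omega\to0$.

*The limiting system.* Here $\nu=1$, and a cell consists of the digits of the numbers $\langle r_a,u\rangle$. A symmetry permutes the pixels, because the filters of type 1 are the coordinate vectors. It commutes with both unit shifts, because the coefficients $1,2,3$ are distinct. So $\Gamma$ is the translation group.

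Each pixel is adjacent to its filter of type 2, and neighbouring filters of type 2 are adjacent. Thus $\Delta\le d+2$, and Lemma B.2 applies with $J=N-2$.

As before, we average the law over $\Gamma$, truncate $f$, and use (8). This makes $f$ an equivariant function of the cell, with a bound that does not depend on the grid. The cells that are not good have arbitrarily small probability. It suffices to produce $f$ on good cells, with outputs that obey the same entrywise bound on all other cells.

*The table.* We define controls on all cells, starting with $v_0=0$. For $j=1,\dots,J-1$ in turn, assign values $X_\ell$ to the labels of time $j$, subject to two conditions:

- within each type, $X_\ell$ increases strictly with the digit if $j=1$, and with the value of $\Sigma_j$ if $j>1$;
- no nonzero difference of two forms $\Sigma_i$, $i\le J$, vanishes once all its indeterminates have been assigned.

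The second condition at earlier times ensures that the first describes a nonempty open set. The second condition at time $j$ removes finitely many hyperplanes from this set.

At times $J$ and $J+1$, the experts of type 2 apply the control $0$. For a pixel $p$, let $\operatorname{rk}(p,c)$ be the rank of $s_{J,p}(c)$ among all responses of type 1 at time $J$. Equal ranks imply equal labels. By Lemma B.2(2), there is therefore a function $\varphi$ with $\varphi(\operatorname{rk}(p,c))=f(c)_p$ for all good $c$. Put $\varphi=0$ on the remaining ranks, and set

$$
v_{J,p}=\Theta\operatorname{rk}(p,c),\qquad v_{J+1,p}=s_{J+1,p}-\varphi(\operatorname{rk}(p,c)).
$$

The response $s_{J+1,p}=s_{J,p}-\Theta\operatorname{rk}(p,c)$ is a function of the rank, and its values are at least $\Theta-O(1)$ apart. So for large $\Theta$, the last control is an increasing function of the last response. The final state has entries $\varphi(\operatorname{rk}(p,c))$, as required.

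*The clock.* Let $\kappa$ be the clock of Lemma A.1 for the scalar system $M=r=1$. Add $\Theta'\kappa_j$ to all controls at time $j$. Since $R^\top\mathbf 1=7\cdot\mathbf 1$, this adds $7\Theta's_j[\kappa]$ to the responses of type 1 and $42\Theta's_j[\kappa]$ to those of type 2. The final state is unchanged.

For large $\Theta'$, the controls of each type are now ordered like their responses, across all times. Equal responses have equal controls, except at time $1$. At that time all responses of a type equal one number $s^*$, and the control increases with the digit.

*The potentials.* Choose compact intervals $I_q^\omega\subset I_q\cap[-\omega^{-1/2},\omega^{-1/2}]$ that exhaust $I_q$ as $\omega\to0$. For each type, prescribe $\omega\rho'$ on $s^*+\omega I_q^\omega$ to be the control of the digit $q$. On a fixed small neighbourhood of every other response, prescribe the control of that response. For small $\omega$, these values extend to smooth nondecreasing functions that are bounded uniformly in $\omega$.

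For almost every $u$ and all sufficiently small $\omega$, induction shows that (2) applies the controls of the table, and that $z^j$ differs from the state of the limiting system by $O(\omega)$. Moreover, $\|z^N\|\le C+N\omega\|u\|$ with $C$ independent of $\omega$ and $u$. Dominated convergence completes the proof. ∎
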